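\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Jset}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{Identification of diffusively coupled linear networks beyond the Nyquist frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time model is normally recovered from samples under the assumption that its resonances lie below the Nyquist frequency. This paper shows that second order diffusively coupled networks need no such assumption. Fix any sampling interval, and consider the stable networks with positive masses whose distinct poles remain distinct after sampling. If all nodes are measured and white disturbances of unknown covariance reach every mode, then the samples determine the topology and all components of a connected network within this class, up to one common factor. No excitation signal is used and the parameters need not be generic. With held excitation signals, the disturbances may be colored and it suffices that every node is excited or measured, provided that the nodes that are both reach every mode. Consistent estimators that use no prior bound on the resonance frequencies are given for the fully measured case. For hidden nodes, for higher order dynamics, and for colored disturbances of finite memory that reveal every mode, aliasing is shown to be absent for almost all component values.
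\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Dynamic networks}
Mass-spring-damper structures, RLC circuits and linearized power grids are governed by equations of the form
\begin{equation}\label{eq:net}
  M\ddot w(t)+D\dot w(t)+Kw(t)=r(t)+v(t).
\end{equation}
Here $w$ collects $L$ node signals, $r$ is a known excitation and $v$ is an unknown disturbance. A spring or a damper acts equally on the two nodes that it joins, so $M$, $D$ and $K$ are symmetric. Their entries give the component values, and their zero pattern gives the topology. These quantities belong to a differential equation, whereas the data are samples $w(kT_s)$. In a large network, a single light mass or stiff coupling can place a resonance far above the Nyquist frequency $\pi/T_s$.

\subsection{Network identification}
Kivits and Van den Hof \cite{KV23} developed a prediction error theory for such networks. They gave conditions under which all components and the topology are estimated consistently when all nodes are measured and at least one is excited. Other instrumentation patterns are treated in \cite{KV23b}. The consistency result of \cite{KV23} concerns a discrete-time model obtained by backward differences. That model moves a pole $\lambda$ to $1/(1-\lambda T_s)$, while the samples of \eqref{eq:net} have the pole $e^{\lambda T_s}$. It therefore approximates the physical network only if the sampling is fast compared with every mode.

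State-space methods such as \cite{DLBL02} can use the exact sampled model, but they then have to take a matrix logarithm. The poles $\lambda$ and $\lambda+2\pi\ii/T_s$ have the same image, so this logarithm is not unique. This is the aliasing problem studied by Phillips \cite{Ph73}. Hansen and Sargent \cite{HS83} showed that positivity of the noise covariance typically leaves finitely many aliases, but need not leave only one.

The known remedies are of several kinds. The usual one is to assume that all poles lie in the strip $|\Imag\lambda|<\pi/T_s$ \cite{SS12,Yue16,Zeng22}. Time-reversible Markov models have real poles and hence no aliases of their own kind \cite{HSch95}, but they cannot oscillate. Linear restrictions on a fully measured state-space model remove aliasing for generic parameter values \cite{Ph73,Bl17}, and sparsity has been proposed for the same purpose in networks \cite{Yue16}. One can also change the experiment, by sampling nonuniformly \cite{DQC09} or by applying known sinusoids above the Nyquist frequency \cite{GHOR24}. Closest to the present paper is the observation of Pandit and Wu \cite{PW75} that, for a scalar second order process, the moving average part of the sampled model resolves the ambiguity in the autoregressive part. We know of no multivariable version that holds for all parameter values. Without symmetry there is none (Section~\ref{sec:ex}).

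\subsection{Research objective and contribution}
We ask how fast a diffusively coupled network has to be sampled for its physical components to be identifiable. For the networks considered here there is no lower limit on the rate. For a stable network \eqref{eq:net} with $M,K\succ0$, we exclude only the discrete set of intervals $T_s$ at which two distinct poles have the same image, and prove the following.
\begin{itemize}
\item \emph{No excitation is needed.} Suppose that all nodes are measured and that $v$ is white and reaches every mode. Its covariance is unknown and may be singular. Among networks of the same class, the sampled covariances determine \eqref{eq:net} up to a constant left factor. For a connected network with diagonal mass matrices, this factor is a scalar (Theorem~\ref{th:ambient}). In that case, with Gaussian noise, the components are estimated at the rate $N^{-1/2}$ from $N$ samples, and the topology is eventually exact (Theorem~\ref{th:con}).
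\item \emph{Held excitation allows colored noise.} Suppose that every node is excited or measured, and that the nodes that are both reach every mode. Then the sampled transfer function determines $M$, $D$ and $K$ (Theorem~\ref{th:forced}). For one excited node, full measurement and simple poles, the true frequencies solve a linear system (Algorithm~\ref{alg:main}).
\end{itemize}
These results hold for all component values that meet the stated conditions. The proofs have two parts. Symmetry forces an alias to be a change of time scale on decoupled parts of the network. Damping then fixes the time scale, because decay rates are not aliased.

We also treat hidden nodes and couplings of higher order (Theorem~\ref{th:hidden}), and colored disturbances without excitation (Theorem~\ref{th:color}). These two theorems hold for almost all component values.

Sections~\ref{sec:phys} and~\ref{sec:setup} define the networks and the experiments. Section~\ref{sec:id} contains the main results and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:ex} gives examples, including counterexamples when assumptions are dropped. The extensions are in Section~\ref{sec:disc}.

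A tilde marks the quantities of a second network. The $j$-th unit vector is $e_j$. For a node set $\Jset$, the matrix $E_\Jset$ has the columns $e_j$, $j\in\Jset$. A matrix is \emph{real-diagonalizable} if it is similar to a real diagonal matrix. Equivalently, it is annihilated by a polynomial with simple real roots. The product of a positive definite matrix and a symmetric matrix is real-diagonalizable.

\section{Physical network}\label{sec:phys}

\subsection{Second order network}
\begin{definition}[Network]\label{def:net}
The model set $\Mset$ consists of all $A(s)=Ms^2+Ds+K$ with real symmetric $L\times L$ coefficients such that $M\succ0$, $K\succ0$, and all zeros of $\det A$ have negative real part. These zeros are the \emph{poles}. The network is \emph{connected} if the graph of the nonzero off-diagonal entries of $A$ is connected.
\end{definition}

Physical components impose further sign constraints, which we do not need. A mass-spring-damper network has a diagonal $M$, while capacitors between nodes give a nondiagonal $M$.

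With the state $(w,\dot w)$, we have $A^{-1}(s)=C(sI-F)^{-1}B$, where
\begin{equation}\label{eq:ss}
F=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}D\end{bmatrix},\quad
B=\begin{bmatrix}0\\M^{-1}\end{bmatrix},
\end{equation}
and $C=[\,I\ \ 0\,]$. We also put $S=\diag(K^{-1},-M^{-1})$.

\begin{lemma}[Structure]\label{lem:struct}
For $A\in\Mset$:
\begin{enumerate}
\item $\ker C=\im B$, $CFB=M^{-1}$ and $CF^{-1}B=-K^{-1}$. The matrices $[\,B\ \ FB\,]$ and $[\,C\T\ \ F\T C\T]$ are nonsingular.
\item $B=-FSC\T$. For every real polynomial $p$, the matrices $p(F)S$ and $Cp(F)B$ are symmetric.
\end{enumerate}
\end{lemma}
\begin{proof}
Direct multiplication gives the first item, the formula for $B$, and $FS=SF\T$. The last identity implies that $p(F)S$ is symmetric. So is $Cp(F)B=-Cp(F)FSC\T$.
\end{proof}

These properties hold in any state coordinates, if $S$ is transformed like a covariance matrix.

\subsection{Sampling}
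Let $\Phi=e^{FT_s}$. No approximation of the derivatives is made.

\begin{definition}[Regular sampling]
The interval $T_s$ is \emph{regular} for $A$ if $e^{\lambda T_s}\ne e^{\lambda'T_s}$ for any two poles $\lambda\ne\lambda'$. The set of $A\in\Mset$ for which $T_s$ is regular is denoted by $\Mset(T_s)$.
\end{definition}

This is the classical condition under which sampling preserves controllability \cite{KHN63}. It allows repeated poles and places no bound on their size. For a given network it excludes only finitely many $T_s$ in any bounded interval.

\begin{lemma}\label{lem:poly}
If $A\in\Mset(T_s)$, then $F=f(\Phi)$ for a function $f$ that is holomorphic near the spectrum of $\Phi$. In particular, $F$ is a real polynomial in $\Phi$.
\end{lemma}
\begin{proof}
Near each $e^{\lambda T_s}$, let $f$ be the local inverse of $s\mapsto e^{sT_s}$ with value $\lambda$. By regularity these definitions do not conflict, and $f(\Phi)=F$. Hermite interpolation replaces $f$ by a polynomial. As $F$ and $\Phi$ are real, we may take the real parts of its coefficients.
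\end{proof}

The function $f$ depends on the unknown network, so Lemma~\ref{lem:poly} does not identify $F$. The next lemma contains the role of damping.

\begin{lemma}[Time scale]\label{lem:scale}
Let $A\in\Mset$. Let $\Theta$ be real-diagonalizable and commute with $F$. If $e^{\Theta FT_s}=e^{FT_s}$, then $\Theta=I$.
\end{lemma}
\begin{proof}
The eigenspace of $\Theta$ for an eigenvalue $c$ is invariant under $F$. Let $\tau$ be the trace of $F$ on this space. Taking determinants there gives $e^{c\tau T_s}=e^{\tau T_s}$. Both $c$ and $\tau$ are real, and $\tau<0$ by stability. Hence $c=1$.
\end{proof}

\section{Identification set-up}\label{sec:setup}
We consider two experiments. In both, the sensors take instantaneous samples.

\subsection{Ambient experiment}
There is no excitation. The disturbance $v$ is continuous-time white noise with unknown intensity $\Lambda\succeq0$, and the network is in its stationary regime. The data are $y(k)=w(kT_s)+\varepsilon(k)$, where $\varepsilon$ is a white sensor noise that is independent of $v$ and has unknown covariance. The state covariance $\Sigma$ satisfies
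\begin{equation}\label{eq:lyap}
F\Sigma+\Sigma F\T=-B\Lambda B\T,
\end{equation}
so $\Sigma=\int_0^\infty e^{Ft}B\Lambda B\T e^{F\T t}\,dt$. The covariances of the data at nonzero lags are
\begin{equation}\label{eq:cov}
R_k=\mathbb{E}\,y(t+k)y\T(t)=C\Phi^k\Sigma C\T,\qquad k\ge1.
\end{equation}
Multiplying \eqref{eq:net} from the left by a nonsingular constant matrix does not change $w$. Such a factor cannot be identified, even from continuous measurements.

\subsection{Forced experiment}
Excitation signals enter the nodes in a set $\Rset$ with unit gain, through a zero-order hold with period $T_s$. The nodes in a set $\Cset$ are measured. The sampled step response is
\begin{equation}\label{eq:step}
H_k=E_\Cset\T\big(K^{-1}-C\Phi^kSC\T\big)E_\Rset,\qquad k\ge0.
\end{equation}
If the excitation has a positive definite spectrum and is independent of the stationary disturbances, the second order properties of the data determine $H_k$, whatever the color of the disturbances \cite{Lj99}.

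In both experiments the forces have to reach the whole network.

\begin{definition}[Reaching every mode]
A matrix $E$ with $L$ rows \emph{reaches every mode} of $A$ if $[\,A(s)\ \ E\,]$ has rank $L$ for all $s\in\mathbb{C}$.
\end{definition}

This is the counterpart of the coprimeness condition in \cite{KV23}. By the Hautus test, it means that $(F,BE)$ is controllable. For $E=\Lambda$ it means that $\Sigma\succ0$, and it always holds if $\Lambda\succ0$.

\section{Consistent identification}\label{sec:id}

\subsection{Data informativity}
We first check that the data determine the sampled state-space model.

\begin{proposition}[Data informativity]\label{prop:min}
Let $A\in\Mset(T_s)$.
\begin{enumerate}
\item If $\Lambda$ reaches every mode, the realization $(C,\Phi,\Sigma C\T)$ is minimal.
\item If $E_\Jset$ reaches every mode, the realization $(E_\Jset\T C,\Phi,SC\T E_\Jset)$ is minimal.
\end{enumerate}
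\end{proposition}
\begin{proof}
By Lemma~\ref{lem:poly}, we may replace $\Phi$ by $F$.

1) The pair $(C,F)$ is observable by Lemma~\ref{lem:struct}. Suppose that $z^*F=\lambda z^*$ and $z^*\Sigma C\T=0$. Multiply \eqref{eq:lyap} by $z^*$ on the left and by $C\T$ on the right. Since $CB=0$, this gives $z^*\Sigma F\T C\T=0$. Thus $z^*\Sigma=0$ by Lemma~\ref{lem:struct}, and $z=0$.

2) We have $SC\T E_\Jset=-F^{-1}BE_\Jset$, which gives controllability. Observability follows from $F^kSC\T E_\Jset=S(E_\Jset\T CF^k)\T$.
\end{proof}

A second network with $L$ nodes and the same data has a realization of the same dimension. This realization is then minimal too, and the two are similar. Since $\Phi$ is invertible, the absence of $k=0$ in \eqref{eq:cov} does not matter. We always express the second network in the state coordinates of the first.

\subsection{Network identifiability}
It remains to show that the two networks use the same logarithm of $\Phi$.

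\begin{lemma}[Decoupling]\label{lem:dec}
Let $A,\tilde A\in\Mset(T_s)$ have realizations with $\tilde C=C$ and $\tilde\Phi=\Phi$. Then $\tilde F$ is a polynomial in $F$, and $\tilde B=BU$ with $U$ nonsingular. After a common change of node coordinates, $M=I$ and $U$ is diagonal. If these coordinates are grouped by the diagonal values of $U$, then $A$, $F$, $\tilde F$, $B$, $\tilde B$ and $C$ are block diagonal.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poly}, the matrices $F$, $\Phi$ and $\tilde F$ generate the same algebra. Since $\im\tilde B=\ker C=\im B$, we have $\tilde B=BU$. Lemma~\ref{lem:struct}, applied to both networks, shows that $Cp(F)B$ and $Cp(F)BU$ are symmetric for every polynomial $p$.

A change of node coordinates replaces $A$ and $\tilde A$ by $Q\T AQ$ and $Q\T\tilde AQ$. Take $Q=M^{-1/2}$. In the new coordinates $CFB=I$, so $U$ is symmetric. A further orthogonal change makes $U$ diagonal. Now $U$ commutes with all $CF^kB$, and hence with $A(s)$. Thus $A$ is block diagonal. So are $F$, $B$ and $C$ by \eqref{eq:ss}, and therefore $\tilde F$ and $\tilde B$.
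\end{proof}

\begin{theorem}[Identifiability without excitation]\label{th:ambient}
Let $T_s>0$ and $A,\tilde A\in\Mset(T_s)$. Let $\Lambda,\tilde\Lambda\succeq0$, where $\Lambda$ reaches every mode of $A$. If $\tilde R_k=R_k$ for $k=1,\dots,4L$, then
\begin{equation}\label{eq:equiv}
\tilde A(s)=VA(s),\qquad\tilde\Lambda=V\Lambda V\T
\end{equation}
for a constant matrix $V$. If moreover $M$ and $\tilde M$ are diagonal and $A$ is connected, then $V=\alpha I$ with $\alpha>0$.
\end{theorem}

\begin{proof}
The sequence $\tilde R_k-R_k$ obeys a linear recursion of order $4L$, so it vanishes for all $k\ge1$. By Proposition~\ref{prop:min}, we may assume that
\[
\tilde C=C,\qquad\tilde\Phi=\Phi,\qquad\tilde\Sigma C\T=\Sigma C\T .
\]
The symmetric matrix $\tilde\Sigma-\Sigma$ has its image in $\ker C=\im B$. It therefore equals $B\Delta B\T$ with $\Delta$ symmetric. Let $U$ be as in Lemma~\ref{lem:dec}, and put $\Lambda'=U\tilde\Lambda U\T$.

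Define $\Lyap(Z)=FZ+ZF\T$ and $\tilde\Lyap(Z)=\tilde FZ+Z\tilde F\T$. These operators commute because $F$ and $\tilde F$ do. The two Lyapunov equations are $\Lyap(\Sigma)=-B\Lambda B\T$ and $\tilde\Lyap(\tilde\Sigma)=-B\Lambda'B\T$. Applying $\Lyap\tilde\Lyap$ to $\tilde\Sigma-\Sigma$ gives
\begin{equation}\label{eq:key}
\Lyap\tilde\Lyap(B\Delta B\T)=\tilde\Lyap(B\Lambda B\T)-\Lyap(B\Lambda'B\T).
\end{equation}

We claim that $\tilde F=F$. By Lemma~\ref{lem:dec}, it suffices to prove this on each block. Equations \eqref{eq:lyap} and \eqref{eq:key} hold for the diagonal blocks of $\Sigma$, $\Delta$, $\Lambda$ and $\Lambda'$, and the diagonal blocks of $\Sigma$ are positive definite. In the next three steps we may therefore assume that $M=I$ and $U=uI$ with $u\ne0$. Then
\[
X:=C\tilde FB=u^{-1}\tilde M^{-1}
\]
is symmetric, and is positive or negative definite.

\emph{Step 1: the state covariances agree.} Multiply \eqref{eq:key} by $C$ on the left and by $C\T$ on the right. All terms that contain $CB$ vanish, and what remains is
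\[
X\Delta+\Delta X=0 .
\]
No two eigenvalues of $X$ sum to zero, so $\Delta=0$.

\emph{Step 2: the disturbed directions are only rescaled.} Since $[\,B\ \ FB\,]$ is nonsingular, there is a matrix $P$ with
\begin{equation}\label{eq:PX}
\tilde FB=BP+FBX.
\end{equation}
The coefficient of $FB$ is $X$, as multiplication by $C$ shows. Multiplication by $CF^{-1}$ gives $CF^{-1}\tilde FB=-K^{-1}P$. The left side is symmetric, because $F^{-1}\tilde F$ is a polynomial in $F$. As $K\succ0$, the matrix $P$ is real-diagonalizable.

Insert \eqref{eq:PX} and $\Delta=0$ into \eqref{eq:key}. The result is
\[
[\,B\ \ FB\,]
\begin{bmatrix}P\Lambda+\Lambda P\T&\Lambda X-\Lambda'\\X\Lambda-\Lambda'&0\end{bmatrix}
[\,B\ \ FB\,]\T=0 .
\]
Hence
\begin{equation}\label{eq:two}
P\Lambda+\Lambda P\T=0,\qquad X\Lambda=\Lambda X .
\end{equation}
Let $P\T z=cz$ with $z$ and $c$ real. The first equation gives $2c\,z\T\Lambda z=0$. Since $\Lambda\succeq0$, either $c=0$ or $\Lambda z=0$. In both cases $\Lambda P\T z=0$. Such vectors $z$ span the whole space, so $P\Lambda=0$. With $\Theta=F^{-1}\tilde F$, equations \eqref{eq:PX} and \eqref{eq:two} now yield
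\begin{equation}\label{eq:inter}
\Theta B\Lambda=B\Lambda X .
\end{equation}

\emph{Step 3: the rescaling is trivial.} Let $m$ be the minimal polynomial of $X$. It has simple real roots, and $m(\Theta)B\Lambda=0$ by \eqref{eq:inter}. Since $\Theta$ commutes with $F$, the integral formula for $\Sigma$ gives $m(\Theta)\Sigma=0$. Thus $m(\Theta)=0$, and $\Theta$ is real-diagonalizable. Lemma~\ref{lem:scale} gives $\Theta=I$, which proves the claim.

We return to the whole network and its original coordinates. From $\tilde F=F$ and $\tilde B=BU$ we obtain $\tilde A=VA$ with $V=U^{-1}$. The computation of Step 1 now reads $2M^{-1}\Delta M^{-1}=0$. Hence $\tilde\Sigma=\Sigma$ and $\Lambda'=\Lambda$, which proves \eqref{eq:equiv}.

If $M$ and $\tilde M$ are diagonal, then $V=\tilde MM^{-1}$ is diagonal and positive. Symmetry of $VA$ gives $V_{jj}=V_{kk}$ whenever $A_{jk}\ne0$. In a connected network, $V$ is therefore scalar.
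\end{proof}

\begin{remark}
If $A$ has simple poles, then $\Phi$ has $2L$ distinct eigenvalues. Every $\tilde A\in\Mset$ with the same covariances then lies in $\Mset(T_s)$, so uniqueness holds within all of $\Mset$.
\end{remark}

For the forced experiment we use a lemma that involves no exponential. It will also give the algorithm.

\begin{lemma}\label{lem:lin}
Let $A\in\Mset$. Let $F'$ be a real matrix that commutes with $F$, such that $F'S$ is symmetric and $CF'SC\T=0$. Then $\Theta=F^{-1}F'$ is real-diagonalizable.
\end{lemma}
\begin{proof}
The columns of $\Theta B=-F'SC\T$ lie in $\ker C$, so $\Theta B=BU$ for some $U$. Then
\[
M^{-1}U=CF\Theta B=-CFF'SC\T .
\]
This matrix is symmetric, because $FS$ and $F'S$ are symmetric and $F$ commutes with $F'$. Hence $U$ is real-diagonalizable. Its minimal polynomial $m$ satisfies $m(\Theta)[\,B\ \ FB\,]=0$, so $m(\Theta)=0$.
\end{proof}

\begin{theorem}[Identifiability with held excitation]\label{th:forced}
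Let $A\in\Mset(T_s)$. Suppose that every node lies in $\Rset\cup\Cset$, and that $E_{\Rset\cap\Cset}$ reaches every mode. Then $A$ is the only network in $\Mset$ with the sampled step response \eqref{eq:step}. If all nodes are measured, the condition that $E_\Rset$ reaches every mode is also necessary for this conclusion.
\end{theorem}

\begin{proof}
Let $\tilde A\in\Mset$ have the same $H_k$, and put $\Jset=\Rset\cap\Cset$. By stability, the constant terms in \eqref{eq:step} agree, and so do the decaying terms. By Proposition~\ref{prop:min}, we may assume that
\[
\tilde\Phi=\Phi,\quad E_\Cset\T\tilde C=E_\Cset\T C,\quad\tilde S\tilde C\T E_\Rset=SC\T E_\Rset .
\]
We use the standard uniqueness argument for the symmetrizer of a reciprocal realization \cite{Wi72}. For $k\ge0$,
\[
(\tilde S-S)(E_\Jset\T C\Phi^k)\T=\Phi^k(\tilde S-S)C\T E_\Jset=0 .
\]
Observability gives $\tilde S=S$. The rows of $\tilde C$ and $C$ then agree on $\Rset$ as well as on $\Cset$, so $\tilde C=C$.

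The matrix $\tilde F$ commutes with $\Phi$, and hence with $F$ by Lemma~\ref{lem:poly}. By Lemma~\ref{lem:struct}, $\tilde FS$ is symmetric and $C\tilde FSC\T=0$. Lemmas~\ref{lem:lin} and~\ref{lem:scale} give $\tilde F=F$. Finally $\tilde B=-FSC\T=B$, so $\tilde A=A$.

For necessity, suppose that $(F,BE_\Rset)$ is not controllable. Take a real $z\ne0$ orthogonal to its controllable subspace. Put $Z=-FS$ and $F_\eta=F+\eta Zzz\T$. Since $Z$ and $F_\eta Z$ are symmetric and $B=ZC\T$, the matrix $G_\eta(s)=C(sI-F_\eta)^{-1}B$ is symmetric. We have $CB=0$, and $CF_\eta B$ is nonsingular for small $\eta$. In the state coordinates $(Cx,CF_\eta x)$, the realization therefore has the form \eqref{eq:ss}. Its coefficients are continuous in $\eta$, so $G_\eta^{-1}\in\Mset$ for small $\eta$.

On the controllable subspace $F_\eta=F$, so $G_\eta E_\Rset$ does not depend on $\eta$. However, the derivative of $G_\eta$ at $\eta=0$ is $gg\T$ with $g=C(sI-F)^{-1}Zz$, and $g\ne0$ by observability.
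\end{proof}

The instrumentation pattern in Theorem~\ref{th:forced} goes back to \cite{DLBL02}, where the continuous-time poles are taken as known. The new point is that it suffices at every regular sampling interval.

\subsection{Consistency}
A set of networks without a frequency bound is not compact, so consistency needs an argument beyond identifiability.

Let $\mathcal{P}$ be the set of all $\theta=(M,D,K,\Lambda)$ for which $A\in\Mset(T_s)$ is connected, $M$ is diagonal with $M_{11}=1$, and $\Lambda\succeq0$ reaches every mode. This set is locally compact. Choose nonempty compact sets $\mathcal{P}_1\subset\mathcal{P}_2\subset\cdots$ whose union is $\mathcal{P}$. Write $R(\theta)=(R_1,\dots,R_{4L})$, and let $\hat R_N$ be the corresponding sample covariances from $N$ samples. Let $j_N$ be the smallest $j$ such that
\begin{equation}\label{eq:crit}
\min_{\theta\in\mathcal{P}_j}\|R(\theta)-\hat R_N\|\le N^{-1/4},
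\end{equation}
with $j_N=1$ if there is none. Let $\hat\theta_N$ be a minimizer over $\mathcal{P}_{j_N}$.

\begin{theorem}[Consistency]\label{th:con}
Suppose that the ambient data are generated by $\theta^0\in\mathcal{P}$, with Gaussian $v$ and $\varepsilon$. Then $\hat\theta_N\to\theta^0$ with probability one, and $\hat\theta_N-\theta^0=O_P(N^{-1/2})$. With probability one, for all large $N$, the entries of the estimates of $D$ and $K$ that exceed $N^{-1/4}$ in modulus are exactly those whose true value is nonzero.
\end{theorem}

\begin{proof}
The data form a stable Gaussian ARMA process. Hence $\delta_N=\|\hat R_N-R(\theta^0)\|$ is $O_P(N^{-1/2})$, and is $o(N^{-1/4})$ with probability one \cite{HD88}.

By Theorem~\ref{th:ambient}, the continuous map $R$ is injective on $\mathcal{P}$. Let $j_0$ be the first index with $\theta^0\in\mathcal{P}_{j_0}$. For $j<j_0$, the compact set $R(\mathcal{P}_j)$ has positive distance from $R(\theta^0)$. Thus $j_N=j_0$ for all large $N$, and then $\|R(\hat\theta_N)-R(\theta^0)\|\le2\delta_N$. Compactness gives $\hat\theta_N\to\theta^0$.

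The other claims follow if $R$ has a Lipschitz left inverse near $\theta^0$. Fix a nonsingular $2L\times2L$ submatrix of the block Hankel matrix of $R(\theta^0)$. Using this submatrix, the construction of Ho and Kalman \cite{HK66} expresses a realization $R_k=C\Phi^kG$ rationally in $R(\theta)$. For $\theta$ near $\theta^0$ we have $F=f(\Phi)$, with the function $f$ that Lemma~\ref{lem:poly} provides for $\theta^0$. Then
\[
[\,M^{-1}K\ \ M^{-1}D\,]=-CF^2\begin{bmatrix}C\\CF\end{bmatrix}^{-1}.
\]
If $K_{jk}\ne0$, then $M_{kk}/M_{jj}=(M^{-1}K)_{jk}/(M^{-1}K)_{kj}$, and the same holds with $D$. These ratios along a spanning tree of the true network give $M$. Finally, the coefficient of $s^{-4}$ in the identity
\begin{multline*}
A^{-1}(s)\Lambda A^{-1}(-s)\\=C(sI-F)^{-1}G+G\T(-sI-F\T)^{-1}C\T
\end{multline*}
gives $M^{-1}\Lambda M^{-1}=CF^3G+(CF^3G)\T$. All these formulas are analytic near $R(\theta^0)$.
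\end{proof}

\section{A multi-step algorithm}\label{sec:alg}
The problem \eqref{eq:crit} is not convex. With one excitation signal there is a direct method. Let all nodes be measured and let node~1 be excited. Assume that $A\in\Mset(T_s)$ has simple poles $\lambda_i=\sigma_i+\ii\omega_i$, and that $e_1$ reaches every mode. Write
\[
Ce^{Ft}SC\T=\sum_{i=1}^{2L}\rho_ie^{\lambda_it}.
\]
Each $\rho_i$ is complex symmetric and has rank one. Its $(1,1)$ entry is nonzero by Proposition~\ref{prop:min}. Evaluating $CF^kSC\T$ for $k=-1,0,1,2$ gives the familiar moment identities of vibrating systems (see, e.g., \cite{LP05}):
\begin{align}
\sum_i\lambda_i\rho_i&=0,\label{eq:zero}\\
\sum_i\rho_i&=K^{-1},\qquad\sum_i\lambda_i^2\rho_i=-M^{-1},\label{eq:KM}\\
\sum_i\lambda_i^{-1}\rho_i&=-K^{-1}DK^{-1}.\label{eq:D}
\end{align}
The samples reveal $\rho_i$ and $\sigma_i$. We read \eqref{eq:zero} as an equation for the frequencies.

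\begin{algorithm}[One excitation signal]\label{alg:main}
\leavevmode
\begin{enumerate}
\item Estimate the pulse response $H_k-H_{k-1}$ for $k=1,\dots,4L$ by a black-box method.
\item Compute a realization of order $2L$ from the truncated singular value decomposition of its Hankel matrix. Diagonalize it to find numbers $\mu_i$ and vectors $g_i$ with
\[
H_k-H_{k-1}=\sum_ig_i(1-\mu_i)\mu_i^{k-1}.
\]
Put $\sigma_i=T_s^{-1}\ln|\mu_i|$ and $\rho_i=g_ig_i\T/(e_1\T g_i)$.
\item Solve the real linear system
\begin{equation}\label{eq:freq}
2\sum_{i:\,\Imag\mu_i>0}\omega_i\Imag\rho_i=\sum_{i=1}^{2L}\sigma_i\Real\rho_i
\end{equation}
by least squares. Round each $\omega_i$ to the nearest point of $(\arg\mu_i+2\pi\mathbb{Z})/T_s$. Give the conjugate pole the opposite frequency, and give real poles frequency zero.
\item Compute $K$, $M$ and $D$ from \eqref{eq:KM} and \eqref{eq:D}.
\end{enumerate}
\end{algorithm}

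\begin{proposition}\label{prop:alg}
Under the assumptions of this section, \eqref{eq:freq} has exactly one solution for exact data, and it consists of the true frequencies. If the estimate in Step~1 is strongly consistent, so are the estimates of $M$, $D$ and $K$. With probability one, they coincide for all large $N$ with the estimates obtained when the correct branch of each logarithm is known.
\end{proposition}

\begin{proof}
For exact data, $\mu_i=e^{\lambda_iT_s}$ and $g_i=\rho_ie_1$. By regularity, $\mu_i$ is real only if $\lambda_i$ is real. Thus \eqref{eq:freq} is \eqref{eq:zero}.

Any solution of \eqref{eq:freq} defines numbers $\lambda_i'$ with $\Real\lambda_i'=\sigma_i$ and $\sum_i\lambda_i'\rho_i=0$. Let $F'$ be the real polynomial in $F$ with these eigenvalues. It satisfies the assumptions of Lemma~\ref{lem:lin}, so every $\lambda_i'/\lambda_i$ is real. The real parts of $\lambda_i'$ and $\lambda_i$ are equal and nonzero. Hence $\lambda_i'=\lambda_i$.

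The system \eqref{eq:freq} therefore has full column rank. Near the true pulse response, the quantities of Step~2 and the least squares solution are continuous. The rounding eventually selects the correct integers, and Step~4 is continuous.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A network above the Nyquist frequency}
Take two unit masses, joined by a spring of stiffness $16$. Connect each to the ground by a spring of stiffness $50$ and a damper of value $2$. The poles are $-1\pm7\ii$ and $-1\pm9\ii$. For $T_s=1$, the principal logarithm returns the false frequencies $7-2\pi$ and $9-2\pi$. With exact data, Step~2 gives $\sigma_i=-1$ and
\[
\rho_1=\frac{1-\ii/7}{200}\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
\rho_2=\frac{1-\ii/9}{328}\begin{bmatrix}1&-1\\-1&1\end{bmatrix},
\]
together with their conjugates. The solution of \eqref{eq:freq} is $\omega_1=7$, $\omega_2=9$.

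Here the information lies in phases of size $|\sigma_i/\omega_i|$. Accurate data are therefore needed if a mode is very lightly damped. The same is true if a mode almost dies out within one sampling interval.

\subsection{The role of the assumptions}
\emph{Symmetry.} Let $z=w_1+\ii w_2$ satisfy
\[
\Big(\frac{d}{dt}+1-\ii\omega\Big)\Big(\frac{d}{dt}+2-\ii\omega\Big)z=v_1+\ii v_2,
\]
with $\Lambda=I$ and $\omega T_s\notin\pi\mathbb{Z}$. This is a stable real model \eqref{eq:net} with $M=I$ and regular sampling, but $D$ and $K$ are not symmetric. For each integer $\nu$, the process $e^{2\pi\ii\nu t/T_s}z(t)$ has the same samples. It obeys the same equation with $\omega$ replaced by $\omega+2\pi\nu/T_s$, driven by a white noise of the same intensity. There are thus infinitely many aliases.

\emph{Damping.} One undamped mass on a unit spring has the step response $1-\cos\omega t$. Its samples do not distinguish $\omega$ from $\omega+2\pi/T_s$.

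\emph{Regular sampling.} Let $A(s)=((s+1)^2+\omega^2)/(1+\omega^2)$. For both $\omega T_s=\pi$ and $\omega T_s=3\pi$, we have $H_k=1-(-e^{-T_s})^k$. In both cases $R_k$ is proportional to $(-e^{-T_s})^k$.

\emph{Instrumentation.} Let $\Rset=\Cset=\{1\}$ and
\[
A(s)=\begin{bmatrix}s^2+\frac32s+1&-\frac12s\\-\frac12s&s^2+\frac52s+3\end{bmatrix}.
\]
The transfer function is $c/d$, with $c=s^2+\frac52s+3$ and $d=(s^2+2s+2)(s^2+2s+\frac32)$. The poles $-1\pm\ii$ contribute the term $e^{-t}\cos t$ to the step response. Replace this term by $e^{-t}\cos((1+2\pi/T_s)t)$. This changes neither the samples nor the value and slope at $t=0$.

For large $T_s$, the new transfer function is $\tilde c/\tilde d$, with polynomials of degrees $2$ and $4$ close to $c$ and $d$. Since $s/2$ is coprime to $c$, the implicit function theorem gives a polynomial $\tilde b$ of degree one, close to $s/2$, such that $\tilde c$ divides $\tilde d+\tilde b^2$. The network with diagonal entries $(\tilde d+\tilde b^2)/\tilde c$ and $\tilde c$ and off-diagonal entry $-\tilde b$ lies in $\Mset$ and realizes $\tilde c/\tilde d$. One hidden node can therefore cause aliasing, even of the transfer function.

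\section{Discussion}\label{sec:disc}
The last example is exceptional. To show this, we use the higher order networks of \cite{KV23}. Fix a connected graph and orders $n\ge2$ and $0\le n_y\le n$, and let
\begin{equation}\label{eq:high}
A(s)=\sum_jx_j(s)e_je_j\T+\sum_{\{j,k\}}y_{jk}(s)(e_j-e_k)(e_j-e_k)\T,
\end{equation}
where the second sum runs over the edges. The polynomials $x_j$ have degree $n$ and the polynomials $y_{jk}$ have degree $n_y$. Let $\vartheta$ collect their coefficients. ``Almost all'' refers to Lebesgue measure on the open set of positive $\vartheta$ for which $A$ is stable.

We regard the $nL$ poles as algebraic functions of $\vartheta$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:gal}
Fix $T_s>0$. The polynomial $\det A$ is irreducible in $(s,\vartheta)$, and for almost all $\vartheta$ the numbers $e^{\lambda_iT_s}$ are distinct. Let $\varrho(s,\vartheta)$ be a rational function such that the algebraic functions $\varrho_i=\varrho(\lambda_i,\vartheta)$ are defined and not all equal. Then, for almost all $\vartheta$, no $\varrho_i$ vanishes, and $\sum_i\nu_i\varrho_i\ne0$ for every nonconstant integer vector $\nu$.
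\end{lemma}

Every cofactor of $A$ is nonzero, because the graph is connected. It has lower degree in $s$ than $\det A$, so the two are coprime.

\subsection{Partial measurements and higher order dynamics}
\begin{theorem}[Hidden nodes]\label{th:hidden}
Fix $T_s>0$, nonempty node sets $\Rset$ and $\Cset$, and a nonzero $\Lambda\succeq0$. For almost all $\vartheta$, the following holds for every stable network $\tilde A$ of order $n$ with a nonsingular leading coefficient, at most $L$ nodes, and any topology and noise intensity.
\begin{enumerate}
\item If the sampled step responses from $\Rset$ to $\Cset$ agree, then so do the continuous-time transfer functions from $\Rset$ to $\Cset$.
\item If the sampled ambient covariances on $\Cset$ agree at all nonzero lags, then so do the continuous-time spectral densities on $\Cset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $a\in\Rset$ and $b\in\Cset$. Let $\phi(t)=\sum_i\varrho_ie^{\lambda_it}$, $t\ge0$, be the decaying part of the step response from $a$ to $b$ in case 1), and the autocovariance of $w_b$ in case 2). The $\varrho_i$ are residues of $(A^{-1})_{ba}(s)/s$ or of $e_b\T A^{-1}(s)\Lambda A^{-1}(-s)e_b$. They have the form required in Lemma~\ref{lem:gal}.

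They are not all zero. In case 1), this follows from coprimeness. In case 2), their vanishing would give $e_b\T A^{-1}\Lambda=0$ identically in $(s,\vartheta)$. Differentiation with respect to the constant term of $x_j$ would give $(A^{-1})_{bj}\,e_j\T A^{-1}\Lambda=0$ for every $j$, and hence $\Lambda=0$.

Since $n\ge2$, we have $\sum_i\lambda_i\varrho_i=\dot\phi(0)=0$. As $\sum_i\lambda_i\ne0$, the $\varrho_i$ are not all equal. Let $\vartheta$ be as in Lemma~\ref{lem:gal}.

The samples of $\phi$ contain $nL$ distinct exponentials. The second network has at most $nL$ poles. These must be $\tilde\lambda_i=\lambda_i+2\pi\ii\nu_i/T_s$ with integers $\nu_i$, and $\tilde\phi(t)=\sum_i\varrho_ie^{\tilde\lambda_it}$. This function also has zero initial slope, so $\sum_i\nu_i\varrho_i=0$. Therefore $\nu$ is constant. Both sets of poles have a real sum, so $\nu=0$.

The two networks thus have the same poles. In every measured channel, the samples determine the coefficient of each pole.
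\end{proof}

Consequently, identifiability results for continuous-time data with hidden nodes carry over, for almost all component values, to any fixed sampling interval.

\subsection{Colored disturbances}
Suppose that there is no excitation and that $v$ is stationary, with a covariance function that vanishes beyond some unknown lag. This is a continuous-time analogue of the moving average noise in \cite{KV23}. For large $t$, the force $v(t)$ is uncorrelated with $w(0)$. Hence $R_k=C\Phi^kG$ for all large $k$ and some matrix $G$. We say that the disturbance \emph{reveals every mode} if this tail has order $2L$.

\begin{theorem}[Colored disturbances]\label{th:color}
Fix $T_s>0$. Let $L\ge2$, $n=2$ and $n_y\le1$, so that $M$ is diagonal. For almost all $\vartheta$, the following holds for every disturbance of finite memory that reveals every mode. If a network $\tilde A\in\Mset$ with diagonal $\tilde M$, driven by a disturbance of finite memory, has the same sampled covariances on all nodes, then $\tilde A$ is a scalar multiple of $A$.
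\end{theorem}

\begin{proof}
Let $\varrho_i$ be the residues of $(A^{-1})_{12}$. They are nonzero algebraic functions with sum zero, so they are not all equal. Let $\vartheta$ be as in Lemma~\ref{lem:gal}.

The tails of the covariances have minimal realizations of dimension $2L$. We may thus assume that $\tilde C=C$ and $\tilde\Phi=\Phi$. The eigenvalues of $\Phi$ are distinct, so Lemma~\ref{lem:dec} applies.

Suppose that it gives more than one block. The inverse of a block of $A$ is $O(s^{-2})$ at infinity. The residues of $A^{-1}$ at the poles of that block therefore sum to zero, in any node coordinates. This is a relation $\sum_i\nu_i\varrho_i=0$ with a nonconstant vector of zeros and ones, which is excluded. Hence $U=uI$.

The eigenvalues of $\tilde F$ are $\lambda_i+2\pi\ii\nu_i/T_s$, with integers $\nu_i$ that sum to zero. The matrix $C(\tilde F-F)B=u^{-1}\tilde M^{-1}-M^{-1}$ is diagonal. Its $(1,2)$ entry gives $\sum_i\nu_i\varrho_i=0$, so $\nu=0$. Thus $\tilde F=F$ and $\tilde A=A/u$.
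\end{proof}

\section{Conclusion}
Stable second order diffusively coupled networks with positive masses have no minimum sampling rate for identifiability. At every regular sampling interval, white ambient forces that reach every mode identify a fully measured network within its class, up to a constant factor. Held excitation removes this factor and the assumption of whiteness. For hidden nodes, higher orders, and colored ambient forces of finite memory, the absence of aliasing has been proved for almost all component values.

The results do not cover massless nodes or sensors with anti-aliasing filters. They also do not quantify how many samples are needed before the correct alias is selected.

\appendix[Proof of Lemma~\ref{lem:gal}]
We first show that the Galois group of $\det A$ over $\mathbb{C}(\vartheta)$ is the full symmetric group. This group is the monodromy group of the poles as $\vartheta$ varies over complex values.

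\emph{Irreducibility.} Replace the constant terms of the $x_j$ and $y_{jk}$ by the diagonal entries $a_{jj}$ and edge entries $a_{jk}$ of $A(s)$. This is an invertible polynomial change of variables. The determinant has degree one in each $a_{jj}$. In a factorization, each $a_{jj}$ therefore occurs in exactly one factor, which splits the nodes into two sets. The monomial $\prod_ja_{jj}$ has coefficient one. Comparing the coefficients of the product of the $a_{jj}$ over either set shows that the factors are constant multiples of the two principal minors. If both sets are nonempty, an edge $\{j,k\}$ joins them. The determinant contains the term $-a_{jk}^2\prod_{l\ne j,k}a_{ll}$, but the product of the minors does not. Hence one factor is constant.

\emph{Double transitivity.} Write $\det A=x_1(s)q(s)+p(s)$, where $p$ and $q$ do not involve the coefficients of $x_1$. By irreducibility, $\det A$ has simple roots for generic $\vartheta$, and none of them is a root of $q$. Consider the triples $(\vartheta,\lambda,\l')$ in which $\lambda\ne\lambda'$ are roots of $\det A$ but not of $q$. The two root equations determine the constant and linear coefficients of $x_1$, as rational functions of $\lambda$, $\lambda'$ and the other coefficients. These triples therefore form an irreducible variety, so the group acts transitively on ordered pairs of distinct poles.

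\emph{A transposition.} Set all $y_{jk}=0$, so that $\det A=\prod_jx_j$. Move $x_1$ along a loop that exchanges two of its roots while all roots stay distinct. This gives a transposition. A doubly transitive group that contains a transposition is the symmetric group.

Now suppose that $\sum_i\nu_i\varrho_i=0$ identically, with $\nu_j\ne\nu_k$. The relation remains valid after every permutation of the $\varrho_i$. Subtracting two versions that differ by a transposition gives $(\nu_j-\nu_k)(\varrho_l-\varrho_m)=0$ for all $l$ and $m$, contrary to the assumption. Hence
\[
\prod_\pi\sum_i\nu_{\pi(i)}\varrho_i,
\]
with $\pi$ ranging over all permutations, is a nonzero rational function of $\vartheta$. So is $\prod_i\varrho_i$, because the $\varrho_i$ are conjugate and not all zero. An identity $\lambda_i-\lambda_j=c$ with a constant $c\ne0$ is also impossible, as exchanging $i$ and $j$ shows. Thus $\prod_{i\ne j}(\lambda_i-\lambda_j-2\pi\ii k/T_s)$ is a nonzero rational function for every integer $k$.

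The real zeros and singularities of these countably many rational functions form a set of measure zero. Outside this set, all claims of the lemma hold.\hfill$\blacksquare$

\end{document}
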